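# Penalised complexity priors can be inconsistent at the base model: a sharp tail condition for latent linear components

Claude

*Autonomous unpublished manuscript*

## Abstract

A penalised complexity (PC) prior is exponential in the distance $d=\sqrt{2\,\mathrm{KLD}}$ from a base model. We show that this tail can be too heavy. Consider one latent component, observed with an unknown intercept in Gaussian noise of known variance, with independent PC priors on its standard deviation and its shape. Suppose that the component is Student-t or autoregressive, with Gaussian white noise as the base shape, and that it is in fact absent. Then the posterior of the standard deviation converges to its prior, whatever the scaling parameters. In the autoregressive case the posterior of the intercept is also inconsistent.

We then determine which tails are safe in this observation model. We consider all components that are linear images of independent variables, assuming some prior mass on shapes with bounded dependence and fourth moments. With the divergence measured per element, consistency at the base model holds throughout this class if and only if $\mathrm{Prob}(d>t)=o(e^{-t^2/2})$. The rate $n^{-1/4}$ holds throughout the class if and only if $\mathrm E\,e^{d^2/2}<\infty$.

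## 1. Introduction

A flexible component is often added to a model as insurance. We hope that it will capture structure when there is some and vanish when there is none, and it falls largely to the prior to arrange this.

Simpson et al. (2017) proposed a general recipe. One identifies a base model, measures the distance from it by $d=\sqrt{2\,\mathrm{KLD}}$, where KLD is the Kullback–Leibler divergence, and gives $d$ an exponential distribution. They argue that in moderate dimension the density near $d=0$ matters much more than the tail. The one failure of the tail that they report is in sparse high-dimensional estimation, where it is too light. They leave open both the effect of the tail in general and the large sample behaviour of hierarchical models with PC priors.

We address these questions when the base model is true. The exponential tail can then decide the whole inference, in a model with only two flexibility parameters. As a standardised component moves infinitely far from its base shape, it can become invisible in the data. The posterior then has two ways to explain an absence of signal: a small standard deviation, or an extreme shape. Under PC priors it eventually chooses the second.

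The remedy is to multiply the PC prior for the shape by $e^{-\mathrm{KLD}}$, with the divergence taken per element. We prove that this works for the large class of linear components described in Section 5, and that $e^{-\gamma\,\mathrm{KLD}}$ with $\gamma<1$ does not.

### 1.1 The models considered here

Except in Section 3.2, we observe
$$
y=X\beta+\sigma x+\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n). \tag{1.1}
$$
The matrix $X$ has a fixed number $k\ge0$ of linearly independent columns, and $\beta$ has a flat prior. The standard deviation has its PC prior, $\sigma\sim\mathrm{Exp}(\theta)$ with rate $\theta$. The law of the component $x$ depends on a shape parameter $\xi$ and is standardised so that $\mathrm Ex=0$ and $\mathrm E\|x\|^2=n$.

The base shape is Gaussian white noise, and the distance per element is
$$
d(\xi)=\Big\{\frac2n\,\mathrm{KLD}\big(\pi(x\mid\xi)\,\big\|\,\mathcal N(0,I_n)\big)\Big\}^{1/2}. \tag{1.2}
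$$
Rescaling both arguments by $\sigma$ leaves the divergence unchanged, so we take $\xi$ independent of $\sigma$, as is usual for PC priors. In the examples the distance has density
$$
\pi_\gamma(d)\propto\exp(-\lambda d-\gamma d^2/2),\qquad \lambda>0,\ \gamma\ge0. \tag{1.3}
$$
The PC prior is the case $\gamma=0$. The constants $\theta,\lambda,\gamma$ do not depend on $n$.

**Definition 1.** The posterior is *consistent at the base model* if, for data generated with $\sigma=0$, we have $\Pi(\sigma>t\mid y)\to0$ in probability for every $t>0$.

### 1.2 Outline

Section 2 reviews earlier work. Sections 3 and 4 find the limiting posterior in the Student-t and autoregressive cases. Section 5 gives the general tail condition and shows that it cannot be weakened, and Section 6 is a discussion. The proofs are in the Appendices.

## 2. A short tour of earlier work

### 2.1 Arguments about tails

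The literature on variance parameters mostly warns against light tails (Gelman, 2006; Polson and Scott, 2012). For large samples, Simpson et al. (2017) appeal to Bochkina and Green (2014), in whose results the prior enters through its behaviour near the true parameter. That discussion concerns a directly observed component. Our results leave it intact and show that it does not extend to (1.1).

Well-known examples of inconsistency are nonparametric (Diaconis and Freedman, 1986). In a recent one, Linero (2026) finds that an exponential tail on a hyperparameter gives inconsistency while a half-normal tail does not. Our examples have three parameters, and our threshold is stated on the Kullback–Leibler scale, where it applies across models.

### 2.2 Several routes to the same model

When different parameter values describe the same data, prior volume decides between them. This idea is central to Watanabe (2009) and to the analysis of overfitted mixtures by Rousseau and Mengersen (2011), and it is the closest antecedent of our argument. Here one of the competing routes lies at infinite distance from the base model, and choosing it corrupts an identifiable parameter.

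It is also known that a nearly constant process is confounded with an intercept and that this can make posteriors improper (Schotman and van Dijk, 1991; Berger, De Oliveira and Sansó, 2001). Theorem 4 is of this kind. The limits in Theorems 1 and 3 arise with proper priors on $(\sigma,\xi)$.

### 2.3 Other distances and penalties

Bolin, Simas and Xiong (2023) criticise PC priors because the divergence is often infinite. They use a Wasserstein distance, and take a point mass as base whenever the family can approach one. In our examples the distance (1.2) is finite at every shape, so the difficulty is a different one.

Priors containing the factor $e^{-\gamma\,\mathrm{KLD}}$ are known as entropic priors (Rodríguez, 1991; Caticha and Preuss, 2004). Our contribution is to show that such a tail is needed and to find the critical $\gamma$.

The proofs use tests and prior mass in the manner of Schwartz (1965). Lemma 1 combines characteristic functions with the Brascamp–Lieb inequality, a device used for small ball probabilities by Rudelson and Vershynin (2015).

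## 3. The Student-t case

### 3.1 Large samples from the base model

Let the $x_i$ be independent Student-t variables with $\nu>2$ degrees of freedom, standardised to unit variance as in Simpson et al. (2017). Thus $x_i$ is distributed as $w\,t_\nu$, where
$$
w=\sqrt{(\nu-2)/\nu}.
$$
The distance decreases from infinity to zero as $\nu$ increases, so (1.3) defines a prior on $\nu$. The parameter $\sigma$ is identifiable, and the sample variance converges to $1+\sigma^2$ at every parameter value.

**Theorem 1.** *Consider (1.1) with an intercept only, the Student-t component and the prior (1.3). Let the data be generated with $\sigma=0$.*

1. *If $\gamma<1/2$, the posterior of $\sigma$ converges in total variation, in probability, to the Gamma distribution with shape $1-\gamma$ and rate $\theta$. Moreover $\Pi(d\le t\mid y)\to0$ in probability for every $t$.*
2. *If $\gamma\ge1/2$, the posterior is consistent at the base model.*

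Under PC priors, then, the posterior of $\sigma$ returns to its prior, and the shape moves infinitely far from the Gaussian.

The reason is a comparison of prior masses. The intended explanation of the data, $\sigma\lesssim n^{-1/4}$, has mass of order $n^{-1/4}$. The component is also invisible when $w\lesssim n^{-1/2}$. Since $d^2\approx2\log(1/w)$, the PC prior gives this event mass of order $\exp(-\lambda\sqrt{\log n})$, which decays more slowly than any power of $n$.

### 3.2 Other likelihoods

A lower bound survives without Gaussian noise. Let $u=\sigma x\in\mathbb R^n$ enter an arbitrary dominated model. Write $K_n(\cdot\mid u)$ for the law of the data given $u$, with all other unknowns integrated out against proper priors independent of $(\sigma,\nu,x)$.

**Theorem 2.** *Let $x$ be the Student-t component, with PC priors on $\sigma$ and $\nu$. Suppose that, for some $b>0$,*
$$
\sup_{\|u\|_\infty\le n^{-b}}\|K_n(\cdot\mid u)-K_n(\cdot\mid0)\|_1\to0 .
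$$
*For data drawn from $K_n(\cdot\mid0)$, we have $\Pi(\sigma\le t_n\mid y)\to0$ in probability whenever*
$$
t_n=o\big(\exp\{-\lambda\sqrt{(2b+2)\log n}\}\big).
$$
*In particular, the posterior of $\sigma$ does not contract at any polynomial rate.*

The condition holds with $b=2$ for Poisson regression, logistic regression and Gaussian regression with unknown variance, given bounded covariates and a fixed prior on the remaining parameters. Indeed, for fixed values of those parameters the $L^1$ distance is $O(1/n)$, and bounded convergence applies.

## 4. The autoregressive case

### 4.1 Losing the intercept

The failure also occurs in latent Gaussian models. Let $x$ be a stationary Gaussian AR(1) process with unit variance and correlation $\rho$, and put
$$
w=\sqrt{1-\rho^2}.
$$
Here (1.2) gives $d^2=2(1-1/n)\log(1/w)$. We drop the factor $1-1/n$, apply (1.3) to $d=\sqrt{2\log(1/w)}$, and give the two signs of $\rho$ equal probability. For $\gamma=0$ this is the PC prior with base $\rho=0$ of Sørbye and Rue (2017).

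**Theorem 3.** *Consider (1.1) with an intercept only and this autoregressive component. Let the data be generated with $\sigma=0$ and $\beta=\beta_0$. Both conclusions of Theorem 1 hold, with the threshold $1/2$ replaced by $1/4$.*

*If $\gamma<1/4$, the posterior of $\beta-\beta_0$ converges weakly, in probability, to the law of $\sigma\zeta$, where $\sigma\sim\mathrm{Gamma}(1-\gamma,\theta)$ and $\zeta\sim\mathcal N(0,1)$ are independent.*

So with PC priors this model never learns the mean of an independent normal sample. It is instructive to compare the prior that Sørbye and Rue (2017) derive for the base $\rho=1$. That prior gives $\{1-\rho<\delta\}$ mass of order $\sqrt\delta$. The prior that shrinks towards $\rho=0$ gives the same set the far larger mass of order $\exp\{-\lambda\sqrt{\log(1/\delta)}\}$.

### 4.2 Sensitivity to the user-defined scaling

The rate $\theta$ is usually set through $\mathrm{Prob}(\sigma>U)=\alpha$. One would like a generous choice of $U$ to be harmless. Whether it is depends on the same tail, at every sample size from three upwards.

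**Theorem 4.** *In the model of Theorem 1 or Theorem 3, fix $n\ge3$ and any data $y$, and let $\theta\to0$. If $\gamma<1$, then $\Pi(\sigma\le t\mid y)\to0$ for every $t$. If $\gamma\ge1$, the posterior of $\sigma$ converges in total variation to a proper distribution.*

## 5. A tail condition for all linear components

### 5.1 Tails that are safe

The attraction of the distance scale is that one rule serves many models. We therefore ask which laws for $d$ work without knowledge of the particular family.

**Definition 2.** A component is *linear* if $x=Az$, where $A$ is an invertible $n\times n$ matrix with $\mathrm{tr}(AA^T)=n$ and the $z_j$ are independent with mean zero and unit variance. Both $A$ and the laws of the $z_j$ may depend on $\xi$.

This covers all standardised nonsingular Gaussian components, independent random effects of any shape, and linear processes with non-Gaussian innovations. The parameter $\xi$ may be infinite-dimensional, and the family and its prior may change with $n$. We require only that some ordinary shapes receive prior mass.

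**(R)** There is a constant $K$ such that, for all $n$, the event $\{\|A\|_{\rm op}\le K,\ \max_j\mathrm Ez_j^4\le K\}$ has prior probability at least $1/K$.

**Theorem 5.** *Consider (1.1) with a linear component satisfying (R), and data generated with $\sigma=0$. Suppose that, for every $n$, $d(\xi)$ is stochastically dominated under the prior by a fixed random variable $D$.*

1. *If $\mathrm{Prob}(D>t)=o(e^{-t^2/2})$ as $t\to\infty$, the posterior is consistent at the base model.*
2. *If $\mathrm E\,e^{D^2/2}<\infty$, then $\Pi(\sigma>M_nn^{-1/4}\mid y)\to0$ in probability for every $M_n\to\infty$.*

The key is that entropy limits how well a component can hide. For $\sigma\le1$, the residual sum of squares detects a linear component at distance $d$ once $\sigma e^{-d^2/2}$ is much larger than $n^{-1/4}$.

The prior (1.3) with $\gamma=1$ satisfies both tail conditions for every $\lambda>0$. In the Student-t case $e^{d^2/2}\le1/w$, so the theorem also covers every prior on $\nu$ with a bounded density and some mass above $4$. These include the exponential and uniform priors that Simpson et al. (2017) classify as overfitting for $\nu$. Such priors remove an absent component at rate $n^{-1/4}$, while the PC prior does not remove it at all.

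### 5.2 The conditions cannot be weakened

**Theorem 6.** *Let $D$ be any random variable with values in $[0,\infty)$. If $D$ violates the condition in either part of Theorem 5, then there is a model satisfying (R), with $d(\xi)$ distributed as $D$, in which the conclusion of that part fails.*

*One may take $k=0$ and independent, identically distributed $x_i$ from a one-parameter family of mixtures of two centred normal laws. The family does not depend on $n$.*

Thus (1.3) is safe throughout the class exactly when $\gamma\ge1$. A half-normal law on $d$ guarantees consistency exactly when its scale is at most one. No exponential or half-Cauchy law does.

Some structure such as linearity is needed. Give probability $1/2$ to Gaussian white noise, and probability $1/2$ to a single further shape, the Student-t component with $\nu$ integrated out against its PC prior. Convexity of the divergence gives $d^2\le2/\lambda^2$, so the distance is bounded. By (B.1), (B.3) and (B.5), the marginal likelihood ratios of the two shapes are respectively $O_P(n^{-1/4})$ and at least $n^{-o(1)}$. The posterior of $\sigma$ therefore again converges to its prior.

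## 6. Discussion

A positive density at the base model does not by itself prevent overfitting in a hierarchical model. For shape parameters, the tail of the prior must decay exponentially in the divergence, and decay in its square root is too slow. Because the condition concerns only the tail, a PC prior can be kept up to any chosen distance and modified beyond it.

Our results have limits. Apart from Theorem 2, they concern one component and a known noise variance. The large sample statements concern only the base model, and they do not say that the fitted values are poor. The lighter tail is recommended for the shape and not for $\sigma$.

The failure can also be slow to appear. As a rough guide, the competing masses are $\theta n^{-1/4}$ and $\exp(-\lambda\sqrt{2a\log n})$, with $a=1/2$ for the Student-t and $a=1$ for the autoregression. For large $\lambda$ and moderate $\theta$, the second dominates only at enormous $n$. This comparison and Theorem 4 suggest that the practical risk is greatest when the scaling is deliberately vague. We have not studied it numerically.

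## Appendix A. The two priors near the far boundary

Write $h$ for differential entropy and $h_0=\frac12\log(2\pi e)$. A centred variable $z$ of unit variance has divergence $h_0-h(z)$ from $\mathcal N(0,1)$. Constants $c,C>0$ may change from line to line.

In the Student-t case,
$$
d^2=2\log(1/w)-2\{h(t_\nu)-h_0\}.
$$
Conditioning on the mixing variable of $t_\nu$ and using Jensen's inequality gives $h(t_\nu)\ge h_0$. The difference is smooth on $[2,3]$, and for $\nu\ge3$ it is at most $\frac12\log3$ because $d^2\ge0$. Differentiating the closed form of the entropy gives
$$
\partial_\nu h(wt_\nu)=\frac1{2(\nu-2)}-(\nu+1)\int_0^\infty\frac{se^{-\nu s}}{1+e^{-s}}\,ds
\ge\frac1{2(\nu-2)}-\frac{\nu+1}{2(\nu-\frac12)^2}>0 .
$$
So $d$ decreases from infinity to zero, as claimed.

In both examples we therefore have
$$
w^2\le e^{-d^2}\le Cw^2, \tag{A.1}
$$
and $d^2-2\log(1/w)$ is a smooth function of $w^2$ near zero.

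For a small constant $w_0\le1/2$, let $\mathcal C=\{w\le w_0\}$ in the Student-t case and $\mathcal C=\{w\le w_0,\ \rho>0\}$ in the autoregressive case. Let $f$ be the prior density of $w$ restricted to $\mathcal C$, and let $F(t)=\int_0^tf$. Changing variables in (1.3) gives, as $w\to0$,
$$
f(w)\sim Cw^{\gamma-1}\,\frac{\exp\{-\lambda\sqrt{2\log(1/w)}\}}{\sqrt{2\log(1/w)}}. \tag{A.2}
$$
Hence, as $t\to0$,
$$
t^{\gamma+o(1)}\le F(t)\le Ct^\gamma\exp\{-\lambda\sqrt{2\log(1/t)}\}. \tag{A.3}
$$
For $\gamma=0$ the upper bound is the exact order. Also $F(t)\le Ct^\gamma$ for all $t>0$.

Now let $\gamma<1/2$. Given $\xi\in\mathcal C$ and $\sigma w=s$, the prior density of $\sigma$ is proportional to $e^{-\theta\sigma}\sigma^{-1}f(s/\sigma)/f(s)$. By (A.2), $f$ is regularly varying with index $\gamma-1$, so this tends to $e^{-\theta\sigma}\sigma^{-\gamma}$ as $s\to0$. For $w_0$ small enough, Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) give
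$$
f(s/\sigma)/f(s)\le2\sigma^{1-\gamma}\max(\sigma^{1/4},\sigma^{-1/4})\qquad\text{for } s,\ s/\sigma\le w_0 .
$$
Since $f$ vanishes beyond $w_0$, dominated convergence yields
$$
\Pi(\sigma\in\cdot\mid\xi\in\mathcal C,\ \sigma w=s)\to\mathrm{Gamma}(1-\gamma,\theta)\quad\text{in total variation as }s\to0. \tag{A.4}
$$

## Appendix B. Proofs

### B.1 Preliminaries

Let $H$ be the projection onto the orthogonal complement of the columns of $X$. Let $P_{\sigma,\xi}$ be the law of $Hy$, let $P_0$ be its law when $\sigma=0$, and put $L=dP_{\sigma,\xi}/dP_0$. Define the random measure $Z(B)=\int_BL\,d\Pi$, with total mass $|Z|$. Integrating out $\beta$ shows that the posterior of $(\sigma,\xi)$ is $Z/|Z|$. Write $\bar\sigma=\min(\sigma,1)$.

For any event $E$ and parameter set $B$, Fubini's theorem and Markov's inequality give
$$
\mathrm E_0[1_EZ(B)]=\int_BP_{\sigma,\xi}(E)\,d\Pi, \tag{B.1}
$$
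$$
P_0\{Z(B)<\Pi(B)/2\}\le2\sup_B\|P_{\sigma,\xi}-P_0\|_1. \tag{B.2}
$$

We use the following form of the Brascamp–Lieb inequality (Chen, Dafnis and Paouris, 2015, Theorem 1(i)). If $G$ is a centred Gaussian vector with $\mathrm{Cov}(G)\preceq I$ and variances $t_j>0$, then for measurable $f_j\ge0$,
$$
\mathrm E\prod_jf_j(G_j)\le\prod_j\big\{\mathrm Ef_j(G_j)^{1/t_j}\big\}^{t_j}.
$$

**Lemma 1.** *For a linear component at distance $d$ and $0<u\le1$,*
$$
\mathrm E\exp(-u\|Hx\|^2/2)\le e^k\exp(-une^{-d^2}/1620).
$$

*Proof.* Assume $d<\infty$ and let $\kappa_j=h_0-h(z_j)$. Since $\mathrm E\|x\|^2=n$,
$$
nd^2/2=\sum_j\kappa_j-\log|\det A|.
$$
Let $z_j'$ be an independent copy of $z_j$, and put $\Delta_j=z_j-z_j'$ and $\delta_j=\mathrm E\min(1,\Delta_j^2)$.

*Step 1: entropy bounds $\delta_j$ from below.* For real $b$, set $\Phi_b(s)=\min\{1,(s-b)^2\}/\delta_j+s^2/2$. Then
$$
\int e^{-\Phi_b}\le\sqrt{\pi\delta_j}+\sqrt{2\pi}\,e^{-1/\delta_j}\le2\sqrt{2\pi\delta_j}.
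$$
Gibbs' inequality states that $h(z_j)\le\mathrm E\Phi_b(z_j)+\log\int e^{-\Phi_b}$. Averaging over $b=z_j'$ gives $h_0-\kappa_j\le\frac32+\log(2\sqrt{2\pi\delta_j})$. Hence $\delta_j\ge e^{-2\kappa_j}/30$.

*Step 2: decoupling.* Put
$$
T=I-(I+A^TA)^{-1},\qquad T'=I-(I+A^THA)^{-1}.
$$
Then $T'\preceq A^THA$ and $0\preceq T'\preceq I$. Let $G\sim\mathcal N(0,uT')$ and $t_j=uT'_{jj}$. Let $\phi_j$ be the characteristic function of $z_j$, and let $\zeta$ be standard normal. Omitting indices with $t_j=0$,
$$
\mathrm Ee^{-u\|Hx\|^2/2}\le\mathrm Ee^{-uz^TT'z/2}=\mathrm E\prod_j\phi_j(G_j)
\le\prod_j\big\{\mathrm E|\phi_j(\sqrt{t_j}\,\zeta)|^{1/t_j}\big\}^{t_j}.
$$
The function $\psi_j(s)=1-|\phi_j(s)|^2=\mathrm E(1-\cos s\Delta_j)$ takes values in $[0,1]$ and satisfies $\psi_j(rs)\le r^2\psi_j(s)$ for integers $r\ge1$. Take $r=\lceil t_j^{-1/2}\rceil$ and $b=r\sqrt{t_j}\in[1,2]$. Then
$$
|\phi_j(\sqrt{t_j}\,\zeta)|^{1/t_j}\le e^{-\psi_j(\sqrt{t_j}\zeta)/(2t_j)}\le e^{-\psi_j(b\zeta)/8}\le1-\psi_j(b\zeta)/9 .
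$$
Also $\mathrm E\psi_j(b\zeta)=\mathrm E(1-e^{-b^2\Delta_j^2/2})\ge\delta_j/3$. Therefore
$$
\mathrm Ee^{-u\|Hx\|^2/2}\le\exp\Big(-\frac u{27}\sum_jT'_{jj}\delta_j\Big).
$$

*Step 3: the determinant.* The matrix $T-T'$ lies between $0$ and $I$ and has rank at most $k$. So $\sum_jT'_{jj}\delta_j\ge\sum_jT_{jj}\delta_j-k$. Since $\mathrm{tr}(I+A^TA)=2n$, we have $\det T\ge2^{-n}(\det A)^2$. The arithmetic–geometric mean and Hadamard inequalities now give
$$
\frac1n\sum_jT_{jj}\delta_j\ge\Big(\det T\prod_j\delta_j\Big)^{1/n}\ge\frac{e^{-d^2}}{60}.\qquad\blacksquare
$$

For a subspace $\mathcal U$ of the range of $H$, with dimension $m\ge1$ and projection $H_{\mathcal U}$, define the event
$$
E(\mathcal U,M)=\{\|H_{\mathcal U}y\|^2\le m+M\sqrt m\}.
$$

**Lemma 2.** *We have $P_0\{E(\mathcal U,M)^c\}\le2e^{-M/4}$ and*
$$
P_{\sigma,\xi}\{E(\mathcal U,M)\}\le2e^{M/2}\,\mathrm E\exp\{-\sigma^2\|H_{\mathcal U}x\|^2/(4\sqrt m)\}.
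$$

*Proof.* Let $\tau=m^{-1/2}$. The first claim follows from $\mathrm E\exp\{\tau(\chi^2_m-m)/4\}\le e^{1/8}$. For the second, Markov's inequality applied to $\exp(-\tau\|H_{\mathcal U}y\|^2/2)$ gives the bound
$$
e^{(\sqrt m+M)/2}(1+\tau)^{-m/2}\,\mathrm E\exp\Big\{-\frac{\tau\sigma^2\|H_{\mathcal U}x\|^2}{2(1+\tau)}\Big\}.
$$
Now use $\log(1+\tau)\ge\tau-\tau^2/2$ and $\tau\le1$. $\blacksquare$

Write $E_M$ for this event when $\mathcal U$ is the whole range of $H$. Lemma 1 with $u=\bar\sigma^2/(2\sqrt n)$ gives
$$
P_{\sigma,\xi}(E_M)\le Ce^{M/2}\exp(-c\sqrt n\,\bar\sigma^2e^{-d^2}). \tag{B.3}
$$

**Lemma 3.** *Let $v_1,\dots,v_n$ be independent of each other and of $\epsilon$, and let $\tilde v_j=v_j1\{|v_j|\le1\}$. The $L^1$ distance between the laws of $v+\epsilon$ and $\epsilon$ is at most*
$$
2\sum_j\mathrm{Prob}(|v_j|>1)+\Big[\exp\Big\{\sum_j\big((\mathrm E\tilde v_j)^2+(\mathrm E\tilde v_j^2)^2\big)\Big\}-1\Big]^{1/2}.
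$$

*Proof.* The first term is the cost of replacing $v$ by $\tilde v$. The $\chi^2$ divergence of $\tilde v+\epsilon$ from $\epsilon$ is $\prod_j\mathrm Ee^{\tilde v_j\tilde v_j'}-1$, where $\tilde v'$ is an independent copy. Apply $e^s\le1+s+s^2$ for $|s|\le1$. $\blacksquare$

Suppose that $\xi$ lies in the event of (R). Then $\sigma x+\epsilon$ is obtained in law from $K\sigma z+\epsilon$ by multiplying by $A/K$ and adding independent $\mathcal N(0,I-AA^T/K^2)$ noise. Apply Lemma 3 with $v=K\sigma z$. Each of $\mathrm{Prob}(|v_j|>1)$, $|\mathrm E\tilde v_j|$ and $(\mathrm E\tilde v_j^2)^2$ is at most $\mathrm Ev_j^4\le K^5\sigma^4$. So $\|P_{\sigma,\xi}-P_0\|_1\to0$ uniformly as $n\sigma^4\to0$. By (B.2), condition (R) implies
$$
1/|Z|=O_P(n^{1/4}). \tag{B.4}
$$

### B.2 Two lemmas for the examples

Put $\ell=\log n$. Let $a=1/2$ in the Student-t case and $a=1$ in the autoregressive case. Throughout, $n$ is large. Define
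$$
B_0=\{\sigma\le\ell^4n^{-1/4}\},\qquad B_1=\{\xi\in\mathcal C,\ \bar\sigma w\le\ell^4n^{-a}\}.
$$

**Lemma 4.** *There are events $E_n$ with $P_0(E_n)\to1$ and $P_{\sigma,\xi}(E_n)=o(n^{-1/4})$ uniformly outside $B_0\cup B_1$.*

*Proof.* Outside $B_0$, the inequality $\bar\sigma w\le\ell^4n^{-a}$ forces $w\le n^{1/4-a}\le w_0$. So outside $B_0\cup B_1$ we have $\bar\sigma>\ell^4n^{-1/4}$, and either

- (a) $\bar\sigma w>\ell^4n^{-a}$, or
- (b) the component is autoregressive, with $\rho<0$ and $w\le n^{-3/4}$.

*The Student-t case.* Take $E_n=E_{8\ell}\cap\{\max_iy_i-\min_iy_i\le\ell\}$, so that $P_0(E_n)\to1$. If $w\ge\ell^{-2}$, then (A.1) and (B.3) give $P_{\sigma,\xi}(E_n)\le Cn^4e^{-c\ell^4}$.

If $w<\ell^{-2}$, then $\nu-2\le3\ell^{-4}$, and (a) gives
$$
\mathrm{Prob}(|\sigma x_1|>\ell)\ge\mathrm{Prob}(|t_\nu|>\sqrt n/\ell^3)\ge c(\ell^3/\sqrt n)^\nu\ge c\ell^6/n .
$$
On $E_n$ every $y_i$ lies within $\ell$ of $y_1$. Condition on $y_1$ and $\epsilon$. As $x_i$ is symmetric and unimodal, $P_{\sigma,\xi}(E_n)\le(1-c\ell^6/n)^{n-1}$.

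*The autoregressive case.* Let $\Lambda$ be the Laplacian of the path with $n$ vertices. Its nonconstant eigenvectors $e_1,\dots,e_{n-1}$ have eigenvalues $4\sin^2\{\pi j/(2n)\}\le(\pi j/n)^2$. Put $J=\mathrm{diag}\{(-1)^i\}$ and
$$
\mathcal U_m=\mathrm{span}(e_1,\dots,e_m),\qquad\mathcal U_m'=(J\mathcal U_m)\cap\mathbf 1^\perp .
$$
Let $q$ be the unit vector proportional to $(-1)^i$ on the first $2\lfloor n/2\rfloor$ coordinates and zero on any remaining one. Let $E_n$ be the intersection of $\{|q^Ty|\le\ell\}$ with all the events $E(\mathcal U_m,8\ell)$ and $E(\mathcal U_m',8\ell)$ for $2\le m<n$. Lemma 2 and a union bound give $P_0(E_n)\to1$.

For $\rho\ge0$, the correlation matrix $R$ of $x$ satisfies
$$
w^2R^{-1}=\rho\Lambda+(1-\rho)^2I+\rho(1-\rho)\,\mathrm{diag}(1,0,\dots,0,1).
$$
So $R$ differs from $w^2\{\rho\Lambda+(1-\rho)^2I\}^{-1}$ by a matrix of rank at most two. Since $1-\rho\le w^2$, the compression of $R$ to $\mathcal U_m$ has at least $m-2$ eigenvalues no smaller than
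$$
\mu=w^2/\{(\pi m/n)^2+w^4\}.
$$
For $\rho<0$ we have $R(\rho)=JR(|\rho|)J$, so the same holds for $\mathcal U_m'$ with $m-3$ eigenvalues. In either case Lemma 2 gives, for $m\ge6$,
$$
P_{\sigma,\xi}(E_n)\le2n^4\Big(1+\frac{\sigma^2\mu}{2\sqrt m}\Big)^{-(m-3)/2}\le2n^4\exp\{-c\min(m,\sqrt m\,\sigma^2\mu)\}.
$$

In case (a), choose $m=\max(\lceil\ell^2\rceil,\lceil nw^2/2\rceil)$. Then $\pi m/n\ge w^2$, so $\sqrt m\,\sigma^2\mu\ge c\sigma^2w^2n^2m^{-3/2}$. If $m=\lceil\ell^2\rceil$, this is at least $c\ell^5$. Otherwise $m\le nw^2$, and it is at least $c\sigma^2\sqrt n\ge c\ell^8$. Thus $P_{\sigma,\xi}(E_n)\le2n^4e^{-c\ell^2}$.

In case (b), $|\rho|\ge1-n^{-3/2}$, so $\mathrm{Var}(q^Tx)\ge n/2$. Then $P_{\sigma,\xi}(E_n)\le C\ell/(\sigma\sqrt n)\le Cn^{-1/4}\ell^{-3}$. $\blacksquare$

The next lemma shows that near the far boundary the data see only the product $\sigma w$.

**Lemma 5.** *There are laws $Q_s\ll P_0$ such that, for $\xi\in\mathcal C$,*
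$$
\|P_{\sigma,\xi}-Q_{\sigma w}\|_1\le C(1+\sigma)n^{-1/2}(n^aw)^2,
$$
*and $\|Q_s-P_0\|_1\to0$ uniformly over $s\le n^{-a}/\ell$.*

*Proof.* Let $Q_s$ be the law of $H(sx^*+\epsilon)$, with $x^*$ chosen as follows.

In the Student-t case, $x^*$ has independent $t_2$ coordinates. The Fisher information for $\nu$ in the unstandardised family $t_\nu$ is bounded on $[2,3]$. So the Hellinger distance between $t_\nu$ and $t_2$ is at most $C(\nu-2)\le Cw^2$, and the $L^1$ distance between their $n$-fold products is at most $C\sqrt n\,w^2$. Since $\mathrm{Prob}(|t_2|>t)\le t^{-2}$ and $\mathrm E|t_2|=\sqrt2$, Lemma 3 gives
$$
\|Q_s-P_0\|_1\le2ns^2+(e^{2ns^2}-1)^{1/2}.
$$

In the autoregressive case, write $x_i=\rho x_{i-1}+wz_i$ and let $x_i^*=\sum_{j=2}^iz_j$. Then
$$
x_i=x_1+wx_i^*-(1-\rho)\sum_{j<i}x_j .
$$
The projection $H$ removes the first term. The last term has expected Euclidean norm at most $w^2n^{3/2}$, and $\mathrm E\|x^*\|\le n$. Both claims follow from $\|\mathcal N(v,I)-\mathcal N(v',I)\|_1\le\|v-v'\|$. $\blacksquare$

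### B.3 Proofs of Theorems 1 and 3

In both theorems the threshold is $\gamma=1/(4a)$.

**The case $a\gamma\ge1/4$.** Condition (R) holds, using $\nu\ge5$ or $|\rho|\le1/2$. Fix $t\in(0,1)$. For large $n$ the set $\{\sigma>t\}$ misses $B_0$, and (A.3) gives
$$
\Pi(B_1\cap\{\sigma>t\})\le F(\ell^4n^{-a}/t)\le Cn^{-a\gamma}\ell^{4\gamma}e^{-\lambda\sqrt{a\ell}}=o(n^{-1/4}).
$$
Lemma 4 and (B.1) give $Z(\sigma>t)=o_P(n^{-1/4})$. Consistency follows from (B.4).

**The case $a\gamma<1/4$.** Apply (B.2) and Lemma 5 to the set $\{\xi\in\mathcal C,\ \sigma\le1,\ w\le n^{-a}/\ell\}$. By (A.3), with probability tending to one,
$$
|Z|\ge n^{-a\gamma-o(1)}. \tag{B.5}
$$
Call a quantity *negligible* if it is $O_P(n^{-a\gamma-\kappa})$ for some $\kappa>0$. Any negligible quantity is $o_P(|Z|)$. Define
$$
\mathcal G=\{\xi\in\mathcal C,\ \sigma w\le\ell^6n^{-a}\},\qquad
\mathcal G'=\mathcal G\cap\{n^{-1/10}\le\sigma\le\ell^2\}.
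$$
The prior masses of $B_0$ and $\{\sigma>\ell^2\}$ are negligible. Since $\gamma<1/2$, so is
$$
\Pi(\mathcal G\cap\{\sigma<n^{-1/10}\})\le C\int_0^{n^{-1/10}}(\ell^6n^{-a}/\sigma)^\gamma\,d\sigma\le C\ell^3n^{-a\gamma-1/20}.
$$
Also $B_1\cap\{\sigma\le\ell^2\}\subset\mathcal G$. Hence every point outside $\mathcal G'$ either belongs to one of these three sets or is covered by Lemma 4. By (B.1), the $Z$-mass outside $\mathcal G'$ is negligible. On $\mathcal G'$ we have $n^aw\le\ell^6n^{1/10}$, so $d\to\infty$ uniformly there. This proves the claim about $d$.

Now define
$$
d\tilde Z=1_{\mathcal G}\,\frac{dQ_{\sigma w}}{dP_0}\,d\Pi .
$$
The mass $\tilde Z(\mathcal G\setminus\mathcal G')$ has expectation $\Pi(\mathcal G\setminus\mathcal G')$ and is negligible. By Lemma 5, the expected variation of $Z-\tilde Z$ on $\mathcal G'$ is at most $C\ell^{14}n^{-3/10}$, which is also negligible. So the posterior is within $o_P(1)$ of $\tilde Z/|\tilde Z|$ in total variation.

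On $\mathcal C$, the density of $\tilde Z$ with respect to the prior depends only on $s=\sigma w$. The marginal of $\sigma$ under $\tilde Z/|\tilde Z|$ is therefore a mixture, over $s\le\ell^6n^{-a}$, of the conditional priors in (A.4). These converge uniformly to $\mathrm{Gamma}(1-\gamma,\theta)$.

**The intercept in Theorem 3.** Let $\eta=\sigma x+\epsilon$, and let $\bar\eta$ and $\bar y$ denote coordinate averages. Given $(\sigma,\rho)$, the posterior of $\bar y-\beta$ is the conditional law of $\bar\eta$ given $H\eta=Hy$.

On $\mathcal G'$ every entry of $R$ is within $nw^2$ of one. Uniformly on $\mathcal G'$, it follows that $\mathrm{Var}(\bar\eta)=\sigma^2+o(1)$ and that $g=\mathrm{Cov}(H\eta,\bar\eta)=\sigma^2HR\mathbf 1/n$ satisfies
$$
\|g\|\le\sigma^2n^{3/2}w^2\le n^{-1/4}.
$$
Since $\mathrm{Cov}(H\eta)\succeq H$, the conditional law is normal with variance $\sigma^2+o(1)$. Under $P_{\sigma,\rho}$, its mean is a centred normal variable with variance at most $\|g\|^2$. By Fubini's theorem, the part of $\mathcal G'$ on which this mean exceeds $n^{-1/8}$ in absolute value has expected $Z$-mass at most $2\exp(-n^{1/4}/2)$. This is negligible. As $\bar y\to\beta_0$ in probability, the limit for $\beta$ follows from the limit for $\sigma$. $\blacksquare$

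### B.4 Proof of Theorem 2

Here let $P_0=K_n(\cdot\mid0)$, let $P_{\sigma,\nu}$ be the law of the data given $(\sigma,\nu)$, and let $L$ be the ratio of their densities. Then $\mathrm E_0L\le1$ and (B.2) still holds.

On $B=\{\sigma\le1,\ w\le n^{-b-1}\}$ we have
$$
\mathrm{Prob}(\|u\|_\infty>n^{-b})\le n\,\mathrm{Prob}(|t_\nu|>n)\le C/n .
$$
So $\sup_B\|P_{\sigma,\nu}-P_0\|_1\to0$. By (B.2) and (A.3) with $\gamma=0$, with probability tending to one,
$$
|Z|\ge c\exp\{-\lambda\sqrt{(2b+2)\log n}\}.
$$
The result follows because $\mathrm E_0Z(\sigma\le t_n)\le\theta t_n$. $\blacksquare$

### B.5 Proof of Theorem 4

Constants may now depend on $n$ and $y$. We have
$$
L=\mathrm E\exp(\sigma x^THy-\sigma^2\|Hx\|^2/2)\le e^{\|Hy\|^2/2}.
$$
The posterior density of $\sigma$ is proportional to $e^{-\theta\sigma}\bar L(\sigma)$, where $\bar L(\sigma)=\int L\,\Pi(d\xi)$ is bounded. By monotone convergence, it suffices to show that $\bar L$ is integrable exactly when $\gamma\ge1$.

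The laws of $Hx/w$ for $\xi\in\mathcal C$ are tight. This is clear for the Student-t, and for the autoregression it follows from $\mathrm E(x_i-x_1)^2\le2nw^2$. Hence $L\ge c$ whenever $\xi\in\mathcal C$ and $\sigma w\le1$. So $\int\bar L\ge c\int f(w)w^{-1}dw$, which is infinite for $\gamma<1$ by (A.2).

Conversely, given $x_1$, the density of $(x_2,\dots,x_n)$ is at most $w^{-(n-1)}$ in both examples. The density of $(y_i-y_1)_{i\ge2}$ is then at most $(\sigma w)^{-(n-1)}$. So $L\le C\min\{1,(\sigma w)^{-2}\}$ for $n\ge3$. By (A.1),
$$
\int\bar L\le C\,\mathrm E(1/w)\le C\,\mathrm Ee^{d^2/2},
$$
which is finite for $\gamma\ge1$. $\blacksquare$

### B.6 Proof of Theorem 5

Put $V=e^{D^2/2}$ and $S(v)=\mathrm{Prob}(V>v)$. The condition in part 1 says that $vS(v)\to0$, and it is implied by the condition in part 2.

By Lemma 2, $P_0(E_M)$ is arbitrarily close to one for large fixed $M$. In view of (B.1), (B.3) and (B.4), we have $\Pi(\sigma>t_n\mid y)\to0$ in probability as soon as
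$$
n^{1/4}\int_{t_n}^\infty\theta e^{-\theta\sigma}\,\mathrm E\exp(-c\sqrt n\,\bar\sigma^2/V^2)\,d\sigma\to0. \tag{B.6}
$$

For part 1, take $t_n=t\le1$, and let $W\sim\mathrm{Exp}(1)$ be independent of $V$. The left side of (B.6) is at most
$$
n^{1/4}\,\mathrm{Prob}(W>c\sqrt n\,t^2/V^2)=\mathrm E\big[n^{1/4}S\big(n^{1/4}t\sqrt{c/W}\big)\big].
$$
The integrand tends to zero and is bounded by $C\sqrt W$. Dominated convergence proves (B.6).

For part 2, take $t_n=M_nn^{-1/4}$. The range $\sigma>1$ has just been treated. The remaining range contributes at most
$$
\theta\,\mathrm E\Big[V\int_{M_n/V}^\infty e^{-cs^2}ds\Big],
$$
which tends to zero because $\mathrm EV<\infty$. $\blacksquare$

### B.7 Proof of Theorem 6

**The family.** For $0<w\le1$ and $0<p\le1/2$, consider the unit variance law
$$
(1-p)\,\mathcal N(0,w^2)+p\,\mathcal N(0,\omega),\qquad\omega=\{1-(1-p)w^2\}/p\in[1,1/p].
$$
Its fourth moment is at most $3/p$. Its divergence $\kappa(w,p)$ from $\mathcal N(0,1)$ is continuous in $w$ and vanishes at $w=1$. The entropy of a two-component mixture lies between the weighted average of the two entropies and that average plus $\log2$. Hence $\kappa(w,p)\le\log(1/w)$, and $\kappa(w,p)\to\infty$ as $w\to0$.

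For $\xi\ge0$ put $V=e^{\xi^2/2}$. Below we choose increasing disjoint intervals $I_j=(b_j,b_j']$ and increasing integers $n_j\ge2$. Set $p=n_j^{-2}$ if $V\in I_j$, and $p=1/2$ if $V$ lies in none of the intervals. Let $w$ be the largest solution of $\kappa(w,p)=\xi^2/2$. This defines a measurable family with $d(\xi)=\xi$ and $w\le1/V$.

Give $\xi$ the law of $D$, and let $S$ be the survival function of $V$. Taking $S(b_1)\le1/2$ ensures (R).

For $n=n_j$ and $V\in I_j$, discard the rare mixture component and apply Pinsker's inequality to the remaining normal laws. This gives
$$
\|P_{\sigma,\xi}-P_0\|_1\le2/n+\sqrt n\,\sigma^2/V^2. \tag{B.7}
$$

**Part 1.** Suppose that $\limsup_{v\to\infty}vS(v)>\delta>0$. Recursively choose $b_j$ with $b_jS(b_j)>\delta$, so large that $n_j=\lfloor b_j^4\rfloor$ satisfies $\sqrt{n_j}\ge3n_{j-1}^2$, where $n_0=2$. Then choose $b_j'$ with $S(b_j')\le S(b_j)/2$. Take $n=n_j$.

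The set $\{1/8\le\sigma\le1/4,\ V\in I_j\}$ has prior mass at least $cS(b_j)$, and on it the bound (B.7) is at most $1/8$. By (B.2), $Z(\sigma\ge1/8)\ge cS(b_j)$ with probability at least $3/4$.

Every shape with $V\le b_j$ has fourth moment at most $\sqrt n$. For such a shape and $u=\bar\sigma^2/(2\sqrt n)$,
$$
\mathrm Ee^{-ux_1^2/2}\le1-u/2+u^2\sqrt n/8\le1-u/4 .
$$
Lemma 2 then gives $P_{\sigma,\xi}(E_M)\le2e^{M/2}\exp(-\sqrt n\,\bar\sigma^2/8)$. Fix $M$ with $2e^{-M/4}\le1/8$. By (B.1),
$$
\mathrm E_0[1_{E_M}|Z|]\le S(b_j)+Cn^{-1/4}\le CS(b_j).
$$
So $|Z|\le8CS(b_j)$ with probability at least $3/4$. Therefore, at every sample size $n_j$, we have $\Pi(\sigma\ge1/8\mid y)\ge c$ with probability at least $1/2$. The posterior is not consistent.

**Part 2.** Suppose that $\mathrm EV=\infty$. Choose the intervals so that $\mathrm E[V1\{V\in I_j\}]\ge j^2$, and take $n_j\ge(b_j')^4$. For $n=n_j$, let
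$$
B=\{V\in I_j,\ \sigma\le Vj^{-1/2}n^{-1/4}\}.
$$
On $B$ we have $\sigma\le1$, so $\Pi(B)\ge\theta e^{-\theta}j^{3/2}n^{-1/4}$. The bound (B.7) is at most $2/n+1/j$ there. By (B.2), $|Z|\ge cj^{3/2}n^{-1/4}$ with probability tending to one.

On the other hand, $\mathrm E_0Z(\sigma\le jn^{-1/4})\le\theta jn^{-1/4}$. Hence $\Pi(\sigma>jn_j^{-1/4}\mid y)\to1$ in probability along $n_j$. The conclusion of part 2 therefore fails with $M_n=j$ for $n_j\le n<n_{j+1}$. $\blacksquare$
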